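# Binary Classification with Karmic Metrics: Short Proofs of Thresholding and Fast Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When a binary classifier is judged by a nonlinear function of its confusion matrix, its performance is no longer an average of per-example losses. For the class of Karmic measures, Yan, Koyejo, Zhong and Ravikumar (2018) showed that the Bayes classifier thresholds the conditional probability of the positive label, and derived a fast rate for plug-in classifiers. We obtain both results from one first-order expansion. The thresholding theorem follows by reversing predictions on a small set, and the rate follows from two elementary integral bounds. The rate theorem as printed leaves a smoothness hypothesis implicit and a probability ambiguous. We make both precise, and show by examples that the qualifications are necessary.

## 1. Introduction

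Accuracy is easy to analyze because each prediction can be optimized separately. Measures such as the F-measure couple all the predictions. Even so, the best classifier is often a threshold on the conditional probability $\eta$. This suggests a plug-in method: estimate $\eta$, then estimate the threshold.

Yan et al. (2018) justify this method with two theorems. Their Theorem 3.1 identifies the Bayes classifier of a Karmic measure. Their Theorem 5.1 builds on it to bound the excess risk of the plug-in classifier.

In this paper we prove both theorems from scratch, in three steps.

1. If a classifier disagrees with the threshold defined by its own gradient, then reversing it on a small set improves it. This gives the thresholding theorem without randomized classifiers, function-space derivatives or compactness.
2. For every classifier, the second-order term of the excess risk is at most a constant times the first-order term. No estimator or large-sample condition enters this comparison.
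3. A single integral bounds all moments of the first-order term. This replaces the usual decomposition into dyadic shells.

Two points about the rate theorem need care. First, its statement omits the bounded Hessian used in its supporting Lemma 5.1. We assume a weaker condition, and show that the theorem is false if smoothness is simply dropped. Second, its concentration hypothesis has more than one reading. If the supremum over samples in that hypothesis is taken literally, we obtain the printed bound. Under the customary, weaker reading, we obtain the printed bound for sample-averaged utilities. For realized utilities it is then false, and we prove a tail bound that replaces it.

Section 2 fixes notation and reviews earlier proofs. Section 3 treats the Bayes classifier and Section 4 the rates. Section 5 gives the examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. Problem Setup and Preliminaries

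Let $(X,Y)$ take values in $\mathcal X\times\{\pm1\}$. Write $\mu$ for the law of $X$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. A classifier is a measurable map $f:\mathcal X\to\{\pm1\}$. The value of $\operatorname{sign}(0)\in\{\pm1\}$ is fixed arbitrarily.

**Definition 2.1 (Confusion Matrix).** The confusion matrix $\mathbf C(f)=(\mathrm{TP},\mathrm{FP},\mathrm{FN},\mathrm{TN})$ is
$$
\mathbf C(f)=\left(\int_{f=1}\eta\,d\mu,\ \int_{f=1}(1-\eta)\,d\mu,\ \int_{f=-1}\eta\,d\mu,\ \int_{f=-1}(1-\eta)\,d\mu\right).
$$

The utility of $f$ is $\mathcal U(f)=\mathcal G(\mathbf C(f))$, where $\mathcal G$ is defined on a convex subset of $[0,1]^4$ containing all these matrices. A Bayes classifier $f^*$ maximizes $\mathcal U$. We put $\mathbf C^*=\mathbf C(f^*)$ and $\mathcal U^*=\mathcal U(f^*)$, and call $\mathcal U^*-\mathcal U(f)$ the excess risk. Two vectors recur:
$$
u=(1,-1,-1,1),\qquad w=(0,-1,0,1).
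$$

We number the assumptions as Yan et al. do. Their Assumption 3, threshold-quasi-concavity, appears in neither theorem.

**Assumption 1 (Karmic Measure).** $\mathcal G$ is Lipschitz and differentiable, and $\nabla\mathcal G\cdot u\ge C_B$ for a constant $C_B>0$.

**Assumption 2 ($\eta$-continuity).** $\eta(X)$ has a Lebesgue density bounded by a constant $M$.

Yan et al. also require the density to have full support. We do not need this.

### 2.1 Related Work

**Form of the Bayes Classifier.** Koyejo et al. (2014), for linear-fractional measures, and Yan et al. (2018) work with the Fréchet derivative of $\mathcal U$ in the classifier. Narasimhan et al. (2015) and Wang et al. (2019) use first-order optimality on the convex set of confusion matrices of randomized classifiers. This is the shortest earlier route we know to the formula for the threshold. It applies at a maximizer of the relaxed problem, so one must also prove that such a maximizer exists, or that randomization does not help. Our proof needs neither step.

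Singh and Khim (2021) treat monotone measures under arbitrary distributions, using a sequence of perturbations and a Neyman–Pearson reduction. Our one perturbation is a needle variation, a device borrowed from optimal control (Pontryagin et al., 1962).

**Reduction to a Weighted Error.** For linear-fractional measures, the excess risk is controlled algebraically by a cost-sensitive excess risk (Kotłowski and Dembczyński, 2015). Chzhen (2019), for the F-measure, and Della Vecchia (2026) use exact identities of this kind. For general measures, Lemma 5.1 of Yan et al. gives a two-sided comparison for plug-in classifiers. It requires a Hessian bound and a sample size that grows as the threshold approaches $0$ or $1$. We need only one side, and obtain it for all classifiers from a standard margin inequality (Mammen and Tsybakov, 1999; Tsybakov, 2004), which we reprove. Our comparisons with Yan et al. refer to the argument laid out in their main text.

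**Rates for Plug-in Classifiers.** For accuracy, the first-moment case of our Lemma 4.2 is due to Audibert and Tsybakov (2007), who sum over dyadic shells around the threshold. We keep their observation that a wrong prediction forces a large estimation error, and then integrate directly. Exponential bounds on the excess misclassification risk are studied by Pentacaput (2011).

## 3. The Bayes Optimal Classifier from One Expansion

Fix a Bayes classifier $f^*$, and set
$$
g=\nabla\mathcal G(\mathbf C^*),\qquad C_G=g\cdot u>0,\qquad \delta^*=\frac{g\cdot w}{g\cdot u}.
$$
For any classifier $f$, let $D=\{f\ne f^*\}$. Since $\eta u-w=(\eta,1-\eta,-\eta,\eta-1)$ has Euclidean norm at most $\sqrt2$, Definition 2.1 gives
$$
\mathbf C^*-\mathbf C(f)=\int_D f^*\,(\eta u-w)\,d\mu,
\qquad
\|\mathbf C^*-\mathbf C(f)\|\le\sqrt2\,\mu(D). \tag{1}
$$
Define the remainder $r(\mathbf C)=\mathcal G(\mathbf C^*)+g\cdot(\mathbf C-\mathbf C^*)-\mathcal G(\mathbf C)$. Taking the inner product of the identity in (1) with $g$ yields
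$$
\mathcal U^*-\mathcal U(f)=C_G\int_D (\eta-\delta^*)f^*\,d\mu+r(\mathbf C(f)). \tag{2}
$$
By differentiability and (1), the last term is $o(\mu(D))$ as $\mu(D)\to0$. Equation (2) is a finite-difference form of the derivative computed by Yan et al., and it involves only $\pm1$-valued classifiers.

**Theorem 3.1 (Thresholding; Yan et al., Theorem 3.1).** *Under Assumptions 1 and 2, every Bayes classifier satisfies*
$$
f^*(x)=\operatorname{sign}\left(\eta(x)-\frac{\nabla\mathcal G(\mathbf C^*)\cdot(0,-1,0,1)}{\nabla\mathcal G(\mathbf C^*)\cdot(1,-1,-1,1)}\right)
\quad\text{for }\mu\text{-almost every }x.
$$

The critical set $\{\eta=\delta^*\}$ excluded by Yan et al. is null under Assumption 2. Their statement must also be read almost everywhere, because changing $f^*$ on a null set preserves optimality. The theorem takes $f^*$ as given. For completeness, Appendix A.5 shows that it exists.

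## 4. Statistical Consequence: Rates of Convergence

Split an i.i.d. sample of size $n$ into halves $S_1$ and $S_2$. The first half determines an estimate $\hat\eta$, jointly measurable in $S_1$ and $x$. Given $\hat\eta$, the second half determines a threshold $\hat\delta$. Put
$$
\hat f=\operatorname{sign}(\hat\eta-\hat\delta),\qquad f_n=\operatorname{sign}(\hat\eta-\delta^*),\qquad W=|\eta-\delta^*|.
$$
By Theorem 3.1 we may take $f^*=\operatorname{sign}(\eta-\delta^*)$. The rates $a_n,b_n>0$ below are indexed by the total sample size.

**Assumption 4 (Estimation of $\eta$).** There are $c_1,c_2>0$ such that, for almost every $x$ and all $\epsilon>0$,
$$
\mathbb P_{S_1}\big(|\hat\eta(x)-\eta(x)|\ge\epsilon\big)\le c_1e^{-c_2a_n\epsilon^2}.
$$

This is the condition of Audibert and Tsybakov (2007). Yan et al. print it with a supremum over samples in front. Taken literally, that requires the inequality with $S_1$ frozen at each of its values. In that case we say that Assumption 4 holds *sample by sample*.

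**Assumption 5 (Margin).** There are $C_0>0$ and $\alpha\ge0$ such that $\mu(0<W\le t)\le C_0t^\alpha$ for all $t>0$.

**Assumption 6 (Estimation of the Threshold).** There is $c_3>0$ such that
$$
\mathbb P\big(|\mathcal U(f_n)-\mathcal U(\hat f)|\ge b_n^{-1}\big)\le n^{-c_3}.
$$

**Assumption H (Curvature at the Optimum).** There is $L\ge0$ such that $r(\mathbf C)\le L\|\mathbf C-\mathbf C^*\|^2$ on the domain of $\mathcal G$.

Assumption H is weaker than the Hessian bound in Lemma 5.1 of Yan et al., since it holds as soon as $\mathcal G$ is twice differentiable at the single point $\mathbf C^*$. Indeed, Taylor's formula gives the inequality near $\mathbf C^*$. Elsewhere it holds for large $L$, because $r$ is bounded.

**Theorem 4.1 (Plug-in Rate; cf. Yan et al., Theorem 5.1).** *Suppose Assumptions 1, 2, 4, 5, 6 and H hold, and let*
$$
K=(C_G+8LM)\,C_0\,\Gamma(1+\alpha)\,c_2^{-(1+\alpha)/2}.
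$$

*(a) If Assumption 4 holds sample by sample, then with probability at least $1-n^{-c_3}$,*
$$
\mathcal U^*-\mathcal U(\hat f)\le(1+c_1K)\max\left\{a_n^{-\frac{1+\alpha}2},\,b_n^{-1}\right\}. \tag{3}
$$

*(b) The same conclusion holds under Assumption 4 as stated, if utilities in Assumption 6 and in (3) are understood as averages over $S_1$.*

*(c) Under Assumption 4 as stated and with no averaging, for every $k\ge1$, with probability at least $1-n^{-c_3}-c_1e^{-k}$,*
$$
\mathcal U^*-\mathcal U(\hat f)\le eK\left(\frac{k}{a_n}\right)^{\frac{1+\alpha}2}+b_n^{-1}.
$$

Inequality (3) is the bound of Yan et al., with $c_5=1+c_1K$ and any $c_4\in(0,c_3)$ in their notation. Part (c) gives the same rate at any fixed confidence level, once $n$ is large. Taking $k$ proportional to $\log n$ makes the failure probability polynomially small, at the cost of a logarithmic factor. Section 5 shows that this factor cannot be removed.

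### 4.1 Key Lemmas

Write
$$
R(f)=\int_{f\ne f^*}W\,d\mu .
$$
By Theorem 3.1, this is the integral in (2). The first lemma says that it also controls the remainder.

**Lemma 4.1.** *Under Assumptions 1, 2 and H, every classifier $f$ satisfies*
$$
\mathcal U^*-\mathcal U(f)\le(C_G+8LM)\,R(f).
$$

The second lemma contains all the statistical work. It holds for any law of $S_1$, and $\|\cdot\|_k$ denotes the $L^k$ norm under that law.

**Lemma 4.2.** *Under Assumptions 2, 4 and 5, for every $k\ge1$,*
$$
\|R(f_n)\|_k\le c_1^{1/k}\,C_0\,\Gamma(1+\alpha)\left(\frac{k}{c_2a_n}\right)^{\frac{1+\alpha}2}.
$$

## 5. Exact Rates for a Specific Model

The examples here explain the form of Theorem 4.1. They play no part in its proof.

Let $X$ be uniform on $[0,1]$ and $\eta(x)=x$. In every example $\delta^*=\hat\delta=\frac12$, $a_n=b_n=n$ and $n\ge4$. Assumption 2 holds with full support, Assumption 5 holds with $\alpha=1$, and Assumption 6 is trivial. The bound (3) would therefore be $O(1/n)$.

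For $0\le\xi\le\frac12$, take
$$
\hat\eta=\eta+\xi\,\mathbf 1_{[1/2-\xi,\,1/2]}.
$$
Up to null sets, $\hat f$ differs from $\operatorname{sign}(\eta-\frac12)$ exactly on this interval. It predicts $+1$ with probability $\frac12+\xi$, and its loss of accuracy is $\int_{1/2-\xi}^{1/2}(1-2x)\,dx=\xi^2$.

### 5.1 Curvature Is Needed

Let
$$
\mathcal G=\mathrm{TP}+\mathrm{TN}-\left|\mathrm{TP}+\mathrm{FP}-\tfrac12\right|^{3/2}.
$$
This function is Lipschitz and continuously differentiable on $[0,1]^4$, with $\nabla\mathcal G\cdot u=2$. The classifier $\operatorname{sign}(\eta-\frac12)$ maximizes accuracy and has zero penalty. It is therefore Bayes, and $\delta^*=\frac12$.

With $\xi=n^{-1/2}$, Assumption 4 holds sample by sample, because $\mathbf 1\{\epsilon\le\xi\}\le e\cdot e^{-n\epsilon^2}$. The excess risk is $n^{-1}+n^{-3/4}$. Hence (3) fails without Assumption H.

### 5.2 The Logarithm Is Needed

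Let the measure be accuracy, so that $L=0$. With $X_1$ the first feature in $S_1$, put
$$
\xi=\min\left\{\tfrac12,\ \sqrt{n^{-1}\log(1/X_1)}\right\}.
$$
Then $\mathbb P(\xi\ge\epsilon)\le e^{-n\epsilon^2}$, so Assumption 4 holds. For $0<k<n/4$,
$$
\mathbb P\big(\mathcal U^*-\mathcal U(\hat f)>k/n\big)=e^{-k}.
$$
A bound $c_5/n$ thus fails with probability $e^{-c_5}$ for all large $n$, and confidence $1-n^{-c_4}$ requires $k\ge c_4\log n$. In this example, the dependence on $k$ and $a_n$ in part (c) is exact up to constants.

One might instead read the probability in Assumption 4 as being over $X$, with the sample fixed. The printed bound fails under that reading too. Take $\xi^2=(\log n)/(4n)$. The mass $\mu(|\hat\eta-\eta|\ge\epsilon)$ is zero for $\epsilon>\xi$, and for $\epsilon\le\xi$ it equals
$$
\xi\le n^{-1/4}=e^{-n\xi^2}\le e^{-n\epsilon^2}.
$$
So the hypothesis holds, but the excess risk is $(\log n)/(4n)$.

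Here again only a logarithm is lost. Under this reading, in any model, splitting at $W=t$ gives
$$
R(f_n)\le C_0t^{1+\alpha}+(1+|\delta^*|)\,c_1e^{-c_2a_nt^2}.
$$
Choose $t^2=(1+\alpha)(\log a_n)/(2c_2a_n)$. For $a_n\ge e$, Lemma 4.1 and Assumption 6 then give (3), with another constant and with $a_n/\log a_n$ in place of $a_n$.

## 6. Conclusion

Both theorems follow from the expansion (2). Its sign on small sets determines the Bayes classifier, and its size determines the plug-in rate. The threshold estimator enters only through Assumption 6, as it does in the original theorem. We have not revisited the separate results of Yan et al. on uniqueness of the threshold and on binary search.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

Suppose the conclusion fails. Since $\mu(\eta=\delta^*)=0$, the set $N=\{(\eta-\delta^*)f^*\le-\epsilon\}$ has positive mass for some $\epsilon>0$.

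Cut $[0,1]$ into $m$ equal intervals. For one of them, say $I$, the set $D=N\cap\{\eta\in I\}$ satisfies $0<\mu(D)\le M/m$. Let $f$ be $f^*$ with its sign reversed on $D$. By (2),
$$
0\le\mathcal U^*-\mathcal U(f)\le-C_G\,\epsilon\,\mu(D)+o(\mu(D)).
$$
The right side is negative for large $m$, a contradiction. ∎

### A.2 Proof of Lemma 4.1

Let $D=\{f\ne f^*\}$. Assumption 2 gives $\mu(W\le t)\le2Mt$, so
$$
R(f)=\int_0^\infty\mu\big(D\cap\{W>t\}\big)\,dt\ \ge\int_0^\infty\big(\mu(D)-2Mt\big)_+\,dt=\frac{\mu(D)^2}{4M}.
$$
By (2), Assumption H and (1),
$$
\mathcal U^*-\mathcal U(f)\le C_GR(f)+2L\,\mu(D)^2\le(C_G+8LM)\,R(f).\qquad∎
$$

### A.3 Proof of Lemma 4.2

Put $t=\sqrt{k/(c_2a_n)}$. If $f_n(x)\ne f^*(x)$, then $\delta^*$ lies between $\eta(x)$ and $\hat\eta(x)$, so $|\hat\eta(x)-\eta(x)|\ge W(x)$. Minkowski's integral inequality (the norm of an integral is at most the integral of the norms) and Assumption 4 give
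$$
\begin{aligned}
\|R(f_n)\|_k
&\le\int W(x)\,\mathbb P_{S_1}\big(f_n(x)\ne f^*(x)\big)^{1/k}\,d\mu(x)\\
&\le c_1^{1/k}\int We^{-W^2/t^2}\,d\mu
\ \le\ c_1^{1/k}\,t\int e^{-W/t}\,d\mu .
\end{aligned}
$$
The last step uses $s\le e^{s-1}\le e^{s^2-s}$ with $s=W/t$. Since $\mu(W=0)=0$, Fubini's theorem and Assumption 5 give
$$
\int e^{-W/t}\,d\mu=\int_0^\infty e^{-s}\,\mu(W\le ts)\,ds\le C_0\,\Gamma(1+\alpha)\,t^\alpha.\qquad∎
$$

### A.4 Proof of Theorem 4.1

The variable $Z=\mathcal U^*-\mathcal U(f_n)\ge0$ depends only on $S_1$. The two lemmas give
$$
\|Z\|_k\le c_1^{1/k}K\,(k/a_n)^{\frac{1+\alpha}2}\qquad(k\ge1). \tag{4}
$$
By Assumption 6, with probability at least $1-n^{-c_3}$,
$$
\mathcal U^*-\mathcal U(\hat f)\le Z+b_n^{-1}. \tag{5}
$$

(a) Apply (4) with $k=1$ and with the law of $S_1$ a point mass. This gives $Z\le c_1Ka_n^{-(1+\alpha)/2}$ for every sample, and (5) gives (3).

(b) For averaged utilities, (5) has $\mathbb EZ$ in place of $Z$. Apply (4) with $k=1$.

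(c) By (4) and Markov's inequality for $Z^k$, the event $Z>eK(k/a_n)^{(1+\alpha)/2}$ has probability at most $c_1e^{-k}$. Combine this with (5). ∎

### A.5 Existence of a Bayes Classifier

This complement is the classical Neyman–Pearson exchange argument. Given $f$, Assumption 2 lets us choose $\delta\in[0,1]$ with $\mu(\eta>\delta)=\mu(f=1)$. The function $h=\mathbf 1\{\eta>\delta\}-\mathbf 1\{f=1\}$ satisfies $\int h\,d\mu=0$ and $(\eta-\delta)h\ge0$. Therefore
$$
\mathbf C(\operatorname{sign}(\eta-\delta))-\mathbf C(f)=\int (\eta u-w)\,h\,d\mu=\left(\int(\eta-\delta)\,h\,d\mu\right)u
$$
is a nonnegative multiple of $u$. By Assumption 1, the threshold classifier is at least as good as $f$. Finally, $\delta\mapsto\mathcal U(\operatorname{sign}(\eta-\delta))$ is continuous on $[0,1]$ by Assumptions 1 and 2, so it attains its maximum. ∎
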